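# The Simulation Cost of Stationarity in Gradient-Based Adaptive Stochastic Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhou and Bhatnagar (2018) states that their two-timescale search approaches a set of equilibria almost surely. It gives no rate. We construct two variants of the search and bound their stationarity residuals in terms of the total number $n$ of simulation runs. We assume a compact convex parameter set, bounded noise variance, and bounded Lipschitz shape functions. The first variant stores its data. On a compact solution space with bounded objective and sufficient statistic, it converges to the original equilibrium set, and its expected residual is $O(\ln n/\sqrt n)$ for fixed or given logistic shapes. The second variant is a two-timescale recursion with constant memory. It requires a semialgebraic parameter set and covers fixed shapes and logistic shapes with a self-tuned threshold. It converges almost surely to a single stationary point, and a selected iterate has residual $O(\ln n/\sqrt n)$ in probability, without any concavity, nondegeneracy, or continuity assumption on the objective. We also exhibit a fixed Lipschitz shape for which no procedure has a faster rate.

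**Keywords:** simulation optimization • model-based optimization • multilevel Monte Carlo • convergence rate

## 1. Introduction

When a system can be evaluated only by simulation, the cost of optimizing it is measured in simulation runs. Model-based methods spend these runs on candidates drawn from a parametric distribution, weight the candidates through a shape function, and move the parameter accordingly. Zhou and Bhatnagar (2018), henceforth ZB, developed two such methods, GASSO and GASSO-2T. Their Theorem 1 states that the parameter approaches the equilibrium set of a projected ordinary differential equation (ODE), provided the number of runs per candidate tends to infinity. They leave the rate open, and they obtain a single limit only when the equilibria are isolated.

Several lines of work bear on this question. For deterministic objectives, Hu et al. (2012) and Zhou and Hu (2014) derive local rates near a stable limit. Zhang and Hu (2017) and Kiatsupaibul et al. (2018) prove global convergence of other searches that use one candidate or one observation per iteration, and Du and Hong (2026) study lower bounds on the optimization error. These three papers concern the global optimum, which is a different target from ours.

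A nonlinear shape function makes the search direction a nested expectation. For a Lipschitz shape, multilevel Monte Carlo evaluates it at one parameter with error $O(\ln n/\sqrt n)$; see Giles (2008) and Şen et al. (2026). For finding a stationary point of a general smooth nonconvex problem, multilevel gradients with variance reduction give order $n^{-1/3}$ up to logarithms (Hu et al. 2024). Faster rates for recursive variance reduction are known under strong convexity (Li et al. 2022) or a global Łojasiewicz inequality (Fatkhullin et al. 2022). Under a local Łojasiewicz inequality, Tadić (2015) proves that stochastic gradient search converges to a point, with rates that depend on the exponent.

Our main result, Theorem 2, shows that a constant-memory variant of GASSO-2T finds a stationary point at the rate needed merely to evaluate the search direction. It also converges to a single point, and one stepsize schedule serves every problem. The theorem needs bounded noise variance, a compact convex semialgebraic parameter set, and a shape whose dependence on the parameter comes from a scalar normalization. It drops ZB's assumptions of a Lipschitz objective, a compact solution space, and a bounded sufficient statistic. It therefore covers the Gaussian and Dirichlet families of their experiments. Theorem 1 treats general uniformly Lipschitz shapes in ZB's compact setting, at the price of storing the data. Theorem 3 shows that the rate $\ln n/\sqrt n$ is optimal in the worst case over fixed Lipschitz shapes.

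The building blocks are borrowed. Randomized levels follow Blanchet and Glynn (2015), truncated as in Levy et al. (2020). Reuse by likelihood ratios is studied by Eckman and Feng (2018) and Liu and Zhou (2020), and solving successive sample problems is retrospective approximation (Pasupathy 2010). The recursive estimator is that of Cutkosky and Orabona (2019), with the weights $1/k$ of Li et al. (2022) and likelihood ratios as in Huang et al. (2020). Our contribution in Theorem 2 is a pathwise argument showing that the extra noise of this estimator becomes negligible, however degenerate the limit is. Adaptive lower bounds for related estimation problems appear in Wang et al. (2022) and, for convex outer functions, in the preprint arXiv:2612.50848. Theorem 3 lets the procedure choose its simulation points and exploit a one-dimensional Lipschitz objective.

Section 2 develops the estimator, Section 3 gives the algorithms, and Section 4 states the results. Section 5 concludes, and the longer proofs are in the appendices.

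## 2. Main Idea and Estimator Development

The problem is to maximize $H(x)=E[h(x,\xi_x)]$ over $\mathscr X\subseteq\mathbb R^{d_x}$. A *run* at $x$ returns a fresh independent copy of $h(x,\xi_x)$. Candidates are drawn from
$$f(x;\theta)=\exp\{\theta^TT(x)-\phi(\theta)\},\qquad \theta\in K\subset\mathbb R^{d_\theta}.$$
We write $E_\theta$ for expectation under this density and $m(\theta)=E_\theta T(X)$. The set $K$ is ZB's $\tilde\Theta$. Its Euclidean projection is $\Pi_K$ and its normal cone is $N_K$.

**Assumption 1.** $H$ is measurable and $\operatorname{Var}h(x,\xi_x)\le\sigma^2$ for all $x$. The set $K$ is nonempty, compact, convex, and contained in the interior of the natural parameter space.

### 2.1. Main Idea

ZB apply the shape function to an average of $M$ runs. For a Lipschitz shape the bias can be of order $M^{-1/2}$, while $k$ candidates leave a sampling error of order $k^{-1/2}$. With $n=kM$, this suggests an error of order $n^{-1/4}$. This heuristic is not used in any proof.

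We make two changes. First, most candidates receive few runs, and occasional long simulations correct the bias. Second, old information is transferred to the current parameter by a likelihood ratio instead of being discounted. In a recursion, each transfer adds noise proportional to the step taken. Stepsizes slightly below $k^{-1/2}$ keep this noise small. Because expectations under an exponential family are analytic in $\theta$, the same stepsizes are still large enough to push the optimization error below the statistical error.

### 2.2. Formal Development

For positive shape functions $S_\theta$, ZB set $L(\theta;\theta')=E_\theta S_{\theta'}(H(X))$ and $l=\ln L$. Their direction $\nabla_\theta l(\theta;\theta')|_{\theta'=\theta}$ is a positive multiple of
$$g(\theta)=E_\theta\big[S_\theta(H(X))\,(T(X)-m(\theta))\big].$$

**Definition 1.** For a continuous positive definite matrix function $A$ on $K$, the *residual* and its zero set are
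$$R_A(\theta)=|\Pi_K(\theta+A(\theta)g(\theta))-\theta|,\qquad Z_A=\{\theta\in K: A(\theta)g(\theta)\in N_K(\theta)\}.$$

The choice $A=(\operatorname{Cov}_\theta T+\epsilon I)^{-1}$ gives the set $Z$ of ZB's Theorem 1. The choice $A=I$ gives the first-order stationary points. The two sets agree in the interior of $K$ and may differ on its boundary.

Put $\lambda_k=1+\ln k$, $\ell_k=\lfloor\log_2k\rfloor$, and $\|s\|=\sup|s|+\operatorname{Lip}(s)$. At iteration $k$, draw an independent level $\Lambda$ with $P(\Lambda=i)=2^{-i-1}$ for $1\le i\le\ell_k$, and $\Lambda=0$ otherwise. Make $M_k=2^\Lambda$ runs at the candidate $x_k$, and let $\bar h_i$ be the mean of the first $2^i$ runs. Define the weight
$$W_k(s)=s(\bar h_0)+I\{\Lambda\ge1\}\,2^{\Lambda+1}\big(s(\bar h_\Lambda)-s(\bar h_{\Lambda-1})\big),$$
which is linear in $s$. Let $k(n)=\max\{k:M_1+\dots+M_k\le n\}$ and $k_n=\lfloor n/(4\ln n)\rfloor$.

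**Proposition 1.** *Let Assumption 1 hold. Conditionally on the past and on $x_k$, we have $EW_k(s)=Es(\bar h_{\ell_k})$ and*
$$|EW_k(s)-s(H(x_k))|\le\sigma\|s\|2^{-\ell_k/2},\qquad EW_k(s)^2\le(2+4\sigma^2\ell_k)\|s\|^2. \tag{1}$$
*Moreover, $P(k(n)<k_n)\le e^2n^{-2}$ for $n\ge2$.*

*Proof.* Averaging over $\Lambda$ gives a telescoping sum, which proves the identity and the bias bound. Also,
$$EW_k(s)^2\le2Es(\bar h_0)^2+\sum_{i=1}^{\ell_k}2^{i+2}E\big(s(\bar h_i)-s(\bar h_{i-1})\big)^2, \tag{2}$$
and $E(\bar h_i-\bar h_{i-1})^2\le\sigma^22^{-i}$. This proves (1).

For $j\le k$ we have $M_j\le k$ and $EM_j\le1+\ell_k/2$. Since $e^t\le1+2t$ on $[0,1]$, independence gives
$$P(M_1+\dots+M_k>n)\le\exp(2+\log_2k-n/k).$$
Take $k=k_n$; the case $k_n=0$ is trivial. □

## 3. Algorithms: Multilevel GASSO (ML-GASSO) and Its Two-Timescale Form (ML-GASSO-2T)

As in ZB's theorem, the first algorithm treats the family $\{S_\theta\}$ as given.

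**Algorithm 1 (ML-GASSO).** Choose $\theta_1\in K$. For $k=1,2,\dots$:

1. *Sampling:* draw $x_k\sim f(\cdot;\theta_k)$ and make the runs that define $W_k$.
2. *Estimation:* form
$$\hat g_k(\theta)=\frac1k\sum_{j\le k}W_j(S_\theta)\psi_j(\theta),\qquad \psi_j(\theta)=\frac{f(x_j;\theta)}{f(x_j;\theta_j)}\,(T(x_j)-m(\theta)).$$
3. *Updating:* select, measurably, a point $\theta_{k+1}=\theta\in K$ with $|\Pi_K(\theta+A(\theta)\hat g_k(\theta))-\theta|\le1/k$.

With a budget of $n$ runs, return $\hat\theta_n=\theta_{k(n)+1}$.

Step 3 uses no simulation. One can first try projected steps from $\theta_k$ and, if they fail, scan a countable dense subset of $K$. When $\hat g_k$ is continuous, Brouwer's theorem guarantees that the scan terminates. Its arithmetic cost may be large.

### 3.1. ML-GASSO-2T

The second algorithm stores no samples and solves no equations. It uses positive shapes $S^\gamma$ indexed by $\gamma\in\Gamma=[\gamma_-,\gamma_+]$. Put
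$$\Phi(\theta,\gamma)=E_\theta S^\gamma(H(X)).$$
Let $J(\theta)$ solve $\Phi(\theta,J(\theta))=1$, and set $S_\theta=S^{J(\theta)}$. The algorithm does not know $J$ and tracks it on the fast timescale. There are two main examples.

* **Fixed shape.** If $S^\gamma=e^{-\gamma}S$, then $J$ is ZB's objective $l$, and $g=\nabla l$.
* **Logistic shape.** If $S^\gamma(y)=\rho^{-1}/(1+e^{-S_0(y-\gamma)})$ with $0<\rho<1$ and $S_0>0$, then $J(\theta)$ is the $(1-\rho)$-quantile of $H(X)+\zeta/S_0$. Here $\zeta$ is an independent standard logistic variable. Up to scaling, this is ZB's shape (10) with its threshold replaced by a smoothed quantile.

For constants $\alpha_0,\beta_0>0$, the stepsizes are
$$\alpha_k=\alpha_0k^{-1/2}\lambda_k^{-3},\qquad \beta_k=\beta_0k^{-1/2}\lambda_k^{-2}.$$
They satisfy ZB's Assumption 1. The matrices $V_k$ below may be any symmetric matrices, computed from the data so far, whose eigenvalues lie in a fixed compact subset of $(0,\infty)$. One choice is $\operatorname{Cov}_{\theta_k}T+\epsilon I$.

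**Algorithm 2 (ML-GASSO-2T).** Write $z_k=(\theta_k,\gamma_k)$. Choose $z_0=z_1\in K\times\Gamma$ and set $D_0=0$. For $k=1,2,\dots$:

1. *Sampling:* as in Algorithm 1.
2. *Estimation:* with
$$Y_k(\theta,\gamma)=W_k(S^\gamma)\frac{f(x_k;\theta)}{f(x_k;\theta_k)}\,\big(T(x_k)-m(\theta),\,1\big),$$
set
$$D_k=Y_k(z_k)+(1-1/k)\big(D_{k-1}-Y_k(z_{k-1})\big).$$
Let $(G_k,L_k)\in\mathbb R^{d_\theta}\times\mathbb R$ be the projection of $D_k$ onto the centered ball of radius $k^{1/4}$.
3. *Updating:* set $\gamma_{k+1}=\Pi_\Gamma(\gamma_k+\beta_k(L_k-1))$ and
$$\theta_{k+1}=\arg\max_{\theta\in K}\Big\{G_k^T(\theta-\theta_k)-\frac{(\theta-\theta_k)^TV_k(\theta-\theta_k)}{2\alpha_k}\Big\}.$$
4. *Scoring:* compute $d_k=\big(|\theta_{k+1}-\theta_k|^2/\alpha_k^2+(L_k-1)^2\big)^{1/2}$.

Let $I_i=\{2^i,\dots,2^{i+1}-1\}$. With a budget of $n$ runs, return $\hat\theta_n=\theta_{k+1}$, where $k$ minimizes $d_k$ over the last completed block $I_i$.

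The $\theta$-update has the form of ZB's update (18), with the projection taken in the norm defined by $V_k$. Only a fixed number of vectors and matrices is stored.

## 4. Main Convergence Results

**Assumption 2.** $\mathscr X$ is compact, and $H$ and $T$ are bounded. Each $S_\theta$ is positive and nondecreasing, $\sup_{\theta\in K}\|S_\theta\|<\infty$, and $\theta\mapsto S_\theta(y)$ is continuous for each $y$.

**Assumption 3.** $K$ is semialgebraic, for example a box. The map $\gamma\mapsto S^\gamma$ is real analytic in the norm $\|\cdot\|$ on a neighborhood of $\Gamma$. For some $c_0>0$, we have on $K\times\Gamma$
$$\partial_\gamma\Phi\le-c_0,\qquad \Phi(\theta,\gamma_-)\ge1\ge\Phi(\theta,\gamma_+).$$

Both examples of Section 3.1 meet the shape conditions of Assumption 3 when $\Gamma$ is large enough. A fixed shape needs only $S>0$ and $\|S\|<\infty$. For the logistic shape, analyticity follows from Cauchy's estimates on a strip around the real axis.

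Call $\{S_\theta\}$ *dominated* if $S_\theta=\int c(\theta,u)s_u\,\pi(du)$ for a finite measure $\pi$ and jointly measurable $c$ and $s$, with $|c|\le1$ and $\|s_u\|\le1$. Fixed shapes are dominated. So is ZB's shape (10), because for a logistic function $s$ and a threshold $t\in[t_-,t_+]$,
$$s(y-t)=s(y-t_-)-\int_{t_-}^{t_+}I\{u\le t\}\,s'(y-u)\,du.$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\theta_k\to Z_A$ with probability one (w.p.1). If the shapes are dominated, then*
$$E\,R_A(\hat\theta_n)\le C\,\frac{\ln n}{\sqrt n}\qquad(n\ge2),$$
*where $C$ depends only on the sampling family, $K$, $A$, $\sigma$, and the mass of $\pi$.*

**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 2 has the following properties.*

*(i) W.p.1, $\sum_k|\theta_{k+1}-\theta_k|<\infty$, the limit $\theta_\infty$ lies in $Z_I$, and $\gamma_k\to J(\theta_\infty)$.*

*(ii) W.p.1, $R_I(\hat\theta_n)=O(\ln^2n/\sqrt n)$.*

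*(iii) There is a constant $C$, depending on the simulation model only through $\sigma$ and $c_0$, such that for all $t>0$,*
$$\limsup_{n\to\infty}P\Big(R_I(\hat\theta_n)>t\,\frac{\ln n}{\sqrt n}\Big)\le\frac C{t^2}.$$

In the next theorem, a *procedure* is any randomized rule that makes at most $n$ runs at adaptively chosen points and returns $\hat\theta_n$.

**Theorem 3.** *There exist a sampling family on $[0,3]$, a set $K$, a fixed strictly increasing shape $S$, and a class $\mathcal H$ of 1-Lipschitz objectives with Bernoulli outputs, all satisfying Assumptions 1–3, with the following properties.*

*(i) Each $H\in\mathcal H$ has a unique stationary point $\theta^*(H)$. It is an interior nondegenerate maximizer of $l$, and $R_A(\theta)\ge c_A|\theta-\theta^*(H)|$ with $c_A>0$ independent of $H$.*

*(ii) There is $c>0$ such that, for all large $n$ and every procedure, some $H\in\mathcal H$ satisfies*
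$$P_H\big(|\hat\theta_n-\theta^*(H)|\ge c\ln n/\sqrt n\big)\ge1/4. \tag{3}$$

*(iii) For every sequence of procedures, a single $H\in\mathcal H$ satisfies (3) for infinitely many $n$.*

Part (ii) matches the uniform bound of Theorem 1, and part (iii) matches the fixed-problem bound of Theorem 2(iii).

**Corollary 1.** *In Theorem 2, suppose also that every point of $Z_I$ is interior and has nonsingular $\nabla^2J$. Then (ii) and (iii) hold for $|\hat\theta_n-\theta_\infty|$, with a problem-dependent constant.*

*Proof.* The set $Z_I$ is compact and discrete, hence finite. Near each $\theta^*\in Z_I$, identity (5) below gives $R_I(\theta)=|g(\theta)|\ge c|\theta-\theta^*|$. Finally, $\hat\theta_n\to\theta_\infty$ w.p.1. □

**Remark 1.** There is a reason why Algorithm 1 needs a search step and Algorithm 2 restricts the shapes. ZB's Lyapunov computation treats the search direction as the gradient of $\theta\mapsto l(\theta;\theta)$, which can fail when the shape depends on $\theta$.

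For example, take $H(x)=x$ on $[-1,1]$, and let $T$ consist of the Legendre polynomials of degrees 2 and 3. Put $S_\theta(y)=2+y+c(\theta)^TT(y)$ on $[-1,1]$. Then
$$g(\theta)=\operatorname{Cov}_\theta(T,X)+\operatorname{Cov}_\theta(T)\,c(\theta),$$
and the first term vanishes at $\theta=0$. On a small centered disc $K$, we can therefore choose $c(\theta)=O(|\theta|)$ so that $A(\theta)g(\theta)$ is $\theta$ rotated by a right angle. The shapes remain positive and increasing. Now $Z=\{0\}$, but every other trajectory of ZB's ODE (19) is a circle. None of our proofs relies on ZB's theorem.

**Remark 2.** Theorems 1 and 2 concern modified algorithms and give no rate for the original recursion. Bounded variance and a uniform Lipschitz bound in the performance value are our own hypotheses. The constant in Theorem 1 can grow exponentially with the diameter of $K$. Theorem 2 is asymptotic, and the time at which its bounds take effect depends on the problem. Theorem 3 uses a nonsmooth shape, so it does not show that the logarithm is necessary for the logistic shape.

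## 5. Conclusion

Under Assumptions 1 and 2, the worst-case stationarity residual for fixed Lipschitz shapes is of exact order $\ln n/\sqrt n$ after $n$ runs. Under Assumptions 1 and 3, a constant-memory two-timescale recursion attains this order asymptotically and converges to a single point, even when stationary points are degenerate or not isolated. As in ZB's theorem, these guarantees concern stationarity of the sampling parameter and do not imply global optimality for $H$.

## Appendix A. Proof of Theorem 1

Let $\mathcal F_k$ contain all randomness through iteration $k$. We use the following maximal inequality. Suppose a martingale $\mathcal M_k$ in a separable Hilbert space satisfies $E|\mathcal M_k|^2\le Bk^q\lambda_k$ for $k\ge k'$, where $q\in\{1,3/2\}$. Applying Doob's inequality on each interval $[2^ik',2^{i+1}k']$ and summing gives
$$E\sup_{k\ge k'}|\mathcal M_k/k|^2\le CB\,(k')^{q-2}\lambda_{k'}. \tag{4}$$

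Let $\mathbb H$ be the $L^2$-Sobolev space of order $d_\theta$ on a ball containing $K$. Its norm dominates a multiple of the supremum norm on $K$. Since $T$ is bounded, $|\psi_j|_{\mathbb H}\le C$. For fixed $s$, define the $\mathbb H$-valued martingale
$$\mathcal M_k(s)=\sum_{j\le k}\big(W_j(s)\psi_j-E[W_j(s)\psi_j\mid\mathcal F_{j-1}]\big).$$
By (1), $E|\mathcal M_k(s)|_{\mathbb H}^2\le Ck\lambda_k\|s\|^2$. The likelihood ratio in $\psi_j(\theta)$ converts expectation under $\theta_j$ into expectation under $\theta$. The bias bound in (1) and step 3 therefore give
$$R_A(\theta_{k+1})\le\frac1k+C\sup_K|\hat g_k-g|\le\frac C{\sqrt k}+\frac Ck\sup_{\theta\in K}|\mathcal M_k(S_\theta)|_{\mathbb H}.$$

*General shapes.* Put $\chi_u(y)=I\{u<y\}-I\{u<0\}$, so that $S_\theta=S_\theta(0)+\int S_\theta'(u)\chi_u\,du$. Monotonicity gives $\int(S'_\theta)^2\le2\|S_\theta\|^2$. By the Cauchy–Schwarz inequality,
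$$\sup_\theta|\mathcal M_k(S_\theta)|_{\mathbb H}^2\le C|\mathcal M_k(1)|_{\mathbb H}^2+C\int|\mathcal M_k(\chi_u)|_{\mathbb H}^2\,du.$$
Since $\int(\chi_u(y)-\chi_u(y'))^2du=|y-y'|$, inequality (2) yields
$$\int EW_j(\chi_u)^2\,du\le C\sum_{i=0}^{\ell_j}2^{i/2}\le C\sqrt j.$$
Apply (4) with $q=3/2$ in $L^2(\mathbb R;\mathbb H)$. It shows that $E\sup_{k\ge k'}R_A(\theta_{k+1})^2\to0$, so $R_A(\theta_k)\to0$ w.p.1. The function $R_A$ is continuous on the compact set $K$, and hence $\theta_k\to Z_A$.

*Dominated shapes.* Here $\sup_\theta|\mathcal M_k(S_\theta)|_{\mathbb H}\le\int|\mathcal M_k(s_u)|_{\mathbb H}\,\pi(du)$. Applying (4) with $q=1$ gives
$$E\sup_{k\ge k_n}R_A(\theta_{k+1})\le C\sqrt{\lambda_{k_n}/k_n}\le C\ln n/\sqrt n.$$
Since $R_A\le\operatorname{diam}K$, the event $k(n)<k_n$ contributes at most $Cn^{-2}$. Small $n$ are absorbed into $C$. □

## Appendix B. Proof of Theorem 2

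The constants $c,C$ are deterministic and depend on the simulation model only through $\sigma$ and $c_0$. The constants $\tilde C$, and those implicit in $O(\cdot)$, may depend on the problem and the sample path.

**Step 1: Regularity.** The function $\Phi$ is jointly analytic near $K\times\Gamma$. Indeed, $S^\gamma$ has local power series that converge uniformly in $y$, and $\int s(H(x))e^{\theta^TT(x)}dx$ is holomorphic in $\theta$ with modulus at most $\sup|s|\,e^{\phi(\operatorname{Re}\theta)}$. By the implicit function theorem, $J$ is analytic near $K$, and
$$g(\theta)=a(\theta)\nabla J(\theta),\qquad a(\theta)=-\partial_\gamma\Phi(\theta,J(\theta))\in[c_0,C]. \tag{5}$$
The first two derivatives of $\Phi$ and $J$ are bounded by $C$.

Let $r(\theta)=\operatorname{dist}(g(\theta),N_K(\theta))$. This function is lower semicontinuous, and $R_I\le r$ because $\Pi_K$ is nonexpansive.

We use Theorem 3.1 of Bolte et al. (2007): *if a subanalytic function $F$ has closed domain and is continuous on it, then near each critical point $\bar\theta$ there are $\mu\in[0,1)$ and $\tilde C$ with $|F-F(\bar\theta)|^\mu\le\tilde C\operatorname{dist}(0,\partial F)$, where $\partial F$ is the limiting subdifferential.*

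Apply this to the function equal to $-J$ on $K$ and $+\infty$ elsewhere, for which $\operatorname{dist}(0,\partial F)=r/a$. Near a noncritical point, $r$ is bounded below. Cover a compact level set of $J$ by finitely many such neighborhoods, and increase $\mu$ to at least $1/2$. For each value $J_\infty\in J(K)$, we obtain $\kappa=1/(2\mu)\in(1/2,1]$ such that
$$|J(\theta)-J_\infty|\le\tilde C\,r(\theta)^{2\kappa} \tag{6}$$
for all $\theta\in K$ with $J(\theta)$ sufficiently close to $J_\infty$.

**Step 2: The estimation error.** Put $Y=(\nabla_\theta\Phi,\Phi)$, $e_k=|D_k-Y(z_k)|$, and $p_k=(\theta_{k+1}-\theta_k)/\alpha_k$. Optimality in the $\theta$-update gives
$$G_k-V_kp_k\in N_K(\theta_{k+1}),\qquad G_k^Tp_k\ge c|p_k|^2. \tag{7}$$
In particular, $|\theta_{k+1}-\theta_k|\le C\alpha_kk^{1/4}\to0$.

By Assumption 1, there is $\delta_0>0$ with $\sup_KE_\theta e^{3\delta_0|T|}<\infty$. Choose a deterministic $k_0\ge3$ such that $|\theta_{k+1}-\theta_k|\le\delta_0$ and $\sup|Y|\le k^{1/4}$ for $k\ge k_0$. For these $k$, projection onto the ball cannot increase the error, so $|(G_k,L_k)-Y(z_k)|\le e_k$.

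Let $U_k=kY_k(z_k)-(k-1)Y_k(z_{k-1})$, so that $kD_k=(k-1)D_{k-1}+U_k$. On the segment from $\theta_{k-1}$ to $\theta_k$, the factor multiplying $W_k$ in $Y_k$ and its $\theta$-derivative are bounded by $C(1+|T(x_k)|^2)e^{\delta_0|T(x_k)|}$. Also, $\|S^\gamma-S^{\gamma'}\|\le C|\gamma-\gamma'|$. By (1) and the linearity of $W_k$, for $k>k_0$,
$$E[|U_k|^2\mid\mathcal F_{k-1}]\le C(Q_k-Q_{k-1}),\qquad Q_k=\sum_{j\le k}\lambda_j\big(1+j^2|z_j-z_{j-1}|^2\big). \tag{8}$$
The process $Q_k$ is predictable, and $k\le Q_k\le Ck^4$.

Proposition 1 also gives $E[Y_k(z)\mid\mathcal F_{k-1}]=Y(z)+\Delta_{\ell_k}(z)$, for deterministic functions with $|\Delta_i|\le C2^{-i/2}$. The terms $k\Delta_{\ell_k}(z_k)-(k-1)\Delta_{\ell_k}(z_{k-1})$ telescope within each block $I_i$, so that block contributes at most $C2^{i/2}$. With $\mathcal M_k=\sum_{k_0<j\le k}(U_j-E[U_j\mid\mathcal F_{j-1}])$, we obtain
$$ke_k\le k_0e_{k_0}+C\sqrt k+|\mathcal M_k|. \tag{9}$$

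The sum $\sum_{k>k_0}(Q_k-Q_{k-1})/(Q_k\ln^2Q_k)$ is bounded by an absolute constant. Martingale convergence and Kronecker's lemma give $\mathcal M_k=o(\sqrt{Q_k}\ln Q_k)$ w.p.1. Hence
$$e_k^2\le\tilde C\lambda_k^2Q_k/k^2. \tag{10}$$

**Step 3: An ascent inequality.** Put $u_k=\gamma_k-J(\theta_k)$ and $\omega_k=\alpha_k/\beta_k$, which decreases to zero. In this step, $k$ exceeds a deterministic index. We have $|G_k-g(\theta_k)|\le e_k+C|u_k|$. By (5), (7), Taylor's formula, and Young's inequality,
$$J(\theta_{k+1})-J(\theta_k)\ge\alpha_k\big(c|p_k|^2-C_1u_k^2-Ce_k^2\big).$$

The mean value theorem gives $|L_k-1+a_ku_k|\le e_k$ for some $a_k\in[c_0,C]$. Since $J(\theta_k)\in\Gamma$,
$$|u_{k+1}|\le(1-c_0\beta_k)|u_k|+\beta_ke_k+C\alpha_k|p_k|. \tag{11}$$
Squaring by convexity and using $\omega_{k+1}\le\omega_k$, we get
$$\omega_{k+1}u_{k+1}^2-\omega_ku_k^2\le\alpha_k\big(-c_0u_k^2+Ce_k^2+C\omega_k^2|p_k|^2\big).$$

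Define the bounded sequence $F_k=J(\theta_k)-c_0^{-1}(C_1+1)\omega_ku_k^2$. Since $\omega_k\to0$ and $(L_k-1)^2\le Cu_k^2+2e_k^2$, the preceding inequalities give
$$F_{k+1}-F_k\ge\alpha_k(cd_k^2-Ce_k^2). \tag{12}$$
Also, $|u_k|\le C(d_k+e_k)$. Together with (7) and (11), this gives
$$r(\theta_{k+1})+|u_{k+1}|\le C(d_k+e_k). \tag{13}$$

**Step 4: The transfer noise becomes negligible.** Fix a path on which (10) holds. For $i\ge1$, set
$$\tau_i=\sum_{k\in I_i}\alpha_k\asymp2^{i/2}i^{-3},\qquad v_i=\sum_{k\in I_i}\alpha_kd_k^2,\qquad w_i=\sum_{k\in I_i}\alpha_ke_k^2.$$
We have $|z_{k+1}-z_k|\le C\beta_kd_k$, and $k^2\beta_k^2/\alpha_k\asymp2^{3j/2}/j$ on $I_j$. Thus, for $k\in I_i$,
$$Q_k\le k\lambda_k+C\lambda_k\Big(1+\sum_{j=1}^i2^{3j/2}\,\frac{v_j}j\Big). \tag{14}$$
Substituting into (10) yields
$$w_i\le\tilde C2^{-i/2}+\tilde C\sum_{j=1}^i2^{-3(i-j)/2}\,\frac{v_j}j. \tag{15}$$

Summing (12) and using (15) gives $\sum_{j\le i}v_j\le\tilde C+\tilde C\sum_{j\le i}v_j/j$. The terms with $j>2\tilde C$ can be absorbed on the left. Hence $\sum v_i$ and $\sum w_i$ are finite. By (12), $F_k$ converges to some $J_\infty$. Since $\omega_k\to0$, we also have $J(\theta_k)\to J_\infty$.

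Put $y_i=(v_i+w_i)/\tau_i$, which tends to zero. Choose $t_i\in I_i$ with $d_{t_i}^2+e_{t_i}^2\le y_i$. By (6) and (13), for large $i$,
$$|F_{t_i+1}-J_\infty|\le\tilde Cy_i^\kappa. \tag{16}$$
Let $\bar v_i=\sum_{j\ge i}v_j$. Summing (12) from $t_i+1$ to infinity gives
$$\bar v_{i+1}\le\tilde Cy_i^\kappa+C\sum_{j\ge i}w_j.$$

Now set $b_i=\max\{1,\max_{j\le i}2^{j/2}\bar v_j\}$. By (15),
$$\sum_{j\ge i}w_j\le\tilde C\Big(2^{-i/2}+\sum_{j<i}2^{-3(i-j)/2}\frac{v_j}j+\frac{\bar v_i}i\Big)\le\tilde C2^{-i/2}\Big(1+\frac{b_i}i\Big).$$
In particular, $y_i\le\tilde C2^{-i}i^3b_i$. Since $\kappa\le1$, it follows that
$$2^{(i+1)/2}\bar v_{i+1}\le\tilde C+\tilde C\big(i^{-1}+i^32^{-(\kappa-1/2)i}\big)b_i.$$
Because $\kappa>1/2$, the coefficient of $b_i$ tends to zero. Eventually $b_{i+1}\le\max\{b_i,\tilde C+b_i/2\}$, so $b_i$ is bounded. Using (14) and (10), we conclude that
$$v_i=O(2^{-i/2}),\qquad y_i=O(2^{-i}i^3),\qquad Q_k\le2k\lambda_k\ \text{ eventually},\qquad e_k^2=O(\lambda_k^3/k). \tag{17}$$

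By the Cauchy–Schwarz inequality,
$$\sum_{k\in I_i}|\theta_{k+1}-\theta_k|\le\sqrt{\tau_iv_i}=O(i^{-3/2}),$$
so the path has finite length. By (13), $r(\theta_{t_i+1})\to0$, and lower semicontinuity gives $\theta_\infty\in Z_I$. In (11), we have $e_k\to0$, $\sum\beta_k=\infty$, and a summable last term. Hence $u_k\to0$. This proves (i).

**Step 5: The rate.** Sum (12) over $t_{i-1}<k\le t_{i+1}$. By (16) and (17),
$$v_i\le O(2^{-\kappa i}i^3)+C(w_{i-1}+w_i+w_{i+1}).$$
The first term is $o(2^{-i}\tau_i)$. Hence, w.p.1 for all large $i$,
$$\min_{k\in I_i}d_k^2\le2^{-i}+C\sup_{k\ge2^{i-1}}e_k^2.$$
The constant here is deterministic and does not involve $\kappa$.

Put $k'=\lceil k_n/8\rceil$. By Proposition 1 and the Borel–Cantelli lemma, the last completed block satisfies $2^{i-1}\ge k'$ for all large $n$. Then (13) gives
$$R_I(\hat\theta_n)^2\le C/k'+C\sup_{k\ge k'}e_k^2. \tag{18}$$
Since $k'\asymp n/\ln n$, (17) and (18) prove (ii).

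For (iii), form a martingale $\mathcal M'$ by keeping the $j$th increment of $\mathcal M$ only when $Q_j\le2(j\vee k')\lambda_{j\vee k'}$. This condition is predictable and $Q$ is increasing, so (8) gives $E|\mathcal M'_k|^2\le Ck\lambda_k$ for $k\ge k'$. By (17), $\mathcal M'=\mathcal M$ with probability tending to one as $n\to\infty$. By (9) and (18), with probability tending to one,
$$R_I(\hat\theta_n)^2\le C/k'+C\sup_{k\ge k'}|\mathcal M'_k/k|^2.$$
By (4), the right side has mean at most $C\lambda_{k'}/k'\le C\ln^2n/n$. Markov's inequality proves (iii). □

## Appendix C. Proof of Theorem 3

The proof uses Le Cam's method with two priors. Their effects at different scales add up in $S(H)$ but nearly cancel in the simulation outputs.

**Step 1: The shape and the problem class.** Put $q_j=4^{-j}$. Let $\mathcal C$ be the set of finite sums $\sum_{j\ge1}\varepsilon_jq_j$ with $\varepsilon_j\in\{-1,0,1\}$. Two digit strings that first differ at position $j$ have sums at least $q_j/3$ apart. Hence
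$$s_*\Big(\sum\varepsilon_jq_j\Big)=\sum(-1)^j\varepsilon_jq_j$$
is well defined and 8-Lipschitz on $\mathcal C$. Extend it to an 8-Lipschitz function on $\mathbb R$, and set
$$S(1/2+y)=10+9y+s_*(y),\qquad |y|\le1/2.$$
This function is positive, with slopes in $[1,17]$. Extend it to a bounded, strictly increasing Lipschitz function on $\mathbb R$ with positive infimum.

Let $K=[-1,1]$, and let $T$ equal $-1,0,1$ on $[0,1)$, $[1,2)$, $[2,3]$, respectively. The class $\mathcal H$ consists of the 1-Lipschitz functions such that

* $H=1/2$ on $[0,1]$;
* $H(x)=1/2+\min(x-1,2-x)/2$ on $[1,2]$;
* $|H-1/2|\le h_0$ on $[2,3]$, for a small constant $h_0\le1/4$.

A run at $x$ is Bernoulli with mean $H(x)$. Let $a_-,a_0,a$ be the integrals of $S(H)$ over the three intervals. Only $a$ is unknown, $a_0>a_-$, and
$$L(\theta):=E_\theta S(H(X))=\frac{a_-e^{-\theta}+a_0+ae^\theta}{1+2\cosh\theta}.$$

When $a=a_-$, we have $L'(0)=0$, and $L''$ has the sign of $4\cosh^2\theta-2\cosh\theta-8$, which is negative on $K$. Also, $\partial_aL'>0$. For small $h_0$, therefore, $L''\le-c$ on $K$, and the unique stationary point $\theta^*$ is interior and is an increasing bi-Lipschitz function of $a$. Since $g$ is a positive multiple of $L'$, we have $R_A\ge\min\{A|g|,|\theta-\theta^*|\}$. This proves (i).

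Call $H\in\mathcal H$ *terraced* if $\max_{[2,3]}|H-1/2|<h_0$ and $[2,3]$ contains finitely many disjoint intervals, of total length greater than $1/2$, on each of which $H-1/2$ is a constant in $\mathcal C$. The function equal to $1/2$ on $[2,3]$ is terraced. Part (ii) therefore follows from the next claim.

**Claim.** *There is $c>0$ with the following property. For every terraced $H_0$, every $n\ge n_0(H_0)$, and every procedure, some terraced $H$ with $\sup|H-H_0|\le n^{-1/3}$ satisfies*
$$P_H\big(|\hat\theta_n-\theta^*(H)|\ge2c\ln n/\sqrt n\big)\ge1/3.$$

**Step 2: Two priors.** Let $N=\lceil n^{1/3}\rceil$. A *cell* is an interval of the grid of mesh $1/N$ that lies in one of the flat intervals of $H_0$. Fix $0<\delta\le10^{-3}$ so small that, for large $n$, the total length of the cells times $1-2\delta$ exceeds $1/2$.

On each cell, let $\varphi$ be the trapezoid that vanishes at the endpoints and equals 1 at distance at least $\delta/N$ from them. Add $\zeta\varphi$ to $H_0$ on that cell, where each cell has its own height
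$$\zeta=\sum_{j=j_0}^{j_1}\varepsilon_jq_j,\qquad\varepsilon_j=\pm1.$$
Here $j_0$ is the least index with $4q_{j_0}/3\le\delta/N$, and $j_1$ is the greatest with $q_{j_1}\ge n^{-1/2}$. For large $n$, the number of digits is
$$B=\tfrac16\log_4n+O(1)\ge\tfrac1{10}\ln n.$$
Also, $j_0$ exceeds all digit positions used by $H_0$. Every resulting $H$ is then terraced and within $n^{-1/3}$ of $H_0$.

Let $\eta=c_1/\sqrt n$, with $c_1\in(0,1]$ to be fixed. For $0\le t\le\eta$, the prior $P_t$ makes all digits in all cells independent, with probabilities proportional to $\exp\{t(-1)^j\varepsilon_j/q_j\}$. The mean of $\varepsilon_j$ is then $(-1)^j\tanh(t/q_j)$.

Compare $P_\eta$ with $P_0$. On the top of a trapezoid, the mean of the $s_*$ term increases by
$$\sum_jq_j\tanh(\eta/q_j)\ge\tfrac34B\eta.$$
The mean of the linear term changes by at most $9\eta$, because the mean of $\zeta$ is an alternating sum of monotone terms bounded by $\eta$. On the sloping parts, coupling the priors digit by digit shows that the mean of $S(H(x))$ changes by at most $17B\eta$. For large $n$, the mean of $a$ therefore increases by at least
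$$\tfrac12\big(\tfrac34B-9\big)\eta-34\delta B\eta\ge B\eta/4. \tag{19}$$

There are at most $N$ independent cells, and each contributes to $a$ a quantity with range at most $CN^{-2}$. Hence $\operatorname{Var}a\le C/n$ under either prior. Since $B\to\infty$, the variable $a$ lies within $B\eta/16$ of its mean with probability tending to one.

**Step 3: The information in $n$ runs.** Runs outside the cells have a known law. A run at $x$ in a cell can be reproduced by using a Bernoulli$(H_0+\zeta)$ observation with probability $\varphi(x)$, and a Bernoulli$(H_0)$ observation otherwise. We may thus assume that the procedure makes at most $n$ queries, each returning a Bernoulli$(H_0+\zeta)$ observation from a chosen cell. We give it additional information: digit $j$ of a cell is revealed immediately after that cell's $16^j$th query.

Given any history, the posterior factorizes over cells, because the procedure's choices depend only on what it has seen. Consider a cell that has been queried $k$ times and whose first hidden digit is $i$. Then $k\le q_i^{-2}$. Its hidden part $\nu=\sum_{j\ge i}\varepsilon_jq_j$ lies in $[-4q_i/3,4q_i/3]$. For large $n$, the success probability lies in $[1/4,3/4]$ throughout this interval.

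Write the likelihood as a constant times $e^{\xi\nu}w(\nu)$, where $\ln w$ and its derivative vanish at 0. Since $|(\ln w)''|\le16k$, we have on the interval
$$1/C\le w\le C,\qquad |w'|\le C/q_i,\qquad |w''|\le C/q_i^2. \tag{20}$$

Let $\langle\cdot\rangle_t$ denote expectation for independent hidden digits with probabilities proportional to $\exp\{\varepsilon_j(\xi q_j+t(-1)^j/q_j)\}$. The posterior is this law reweighted by $w$. We claim that, for every $C^2$ function $F$ on the interval and uniformly in $\xi$,
$$\Big|\frac d{dt}\langle F(\nu)\rangle_t\Big|\le C\big(\sup|F'|+q_i\sup|F''|\big). \tag{21}$$

To prove this, let $\nu^{j\pm}$ be $\nu$ with digit $j$ set to $\pm1$. Differentiating the product law gives
$$\frac d{dt}\langle F\rangle_t=\sum_j(-1)^j\,\sigma_j^2\,\Big\langle\frac{F(\nu^{j+})-F(\nu^{j-})}{2q_j}\Big\rangle_t,\qquad\sigma_j^2=\operatorname{sech}^2\!\big(\xi q_j+t(-1)^j/q_j\big).$$
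Each difference quotient is within $2q_j\sup|F''|$ of $F'(\nu)$. The numbers $\operatorname{sech}^2(\xi q_j)$ are monotone in $j$ and lie in $[0,1]$, so their alternating sum has modulus at most 1. Moreover, $\operatorname{sech}^2$ is 1-Lipschitz and $\sum_j\eta/q_j\le4/3$. Thus $|\sum_j(-1)^j\sigma_j^2|\le3$, which proves (21).

We now bound the conditional Kullback–Leibler divergence between $P_0$ and $P_\eta$ for each kind of observation.

*A query.* By (20) and (21), the posterior mean $\langle\nu w\rangle_t/\langle w\rangle_t$ has $t$-derivative bounded by $C$. The two predictive success probabilities therefore differ by at most $C\eta$, and the divergence is at most $C\eta^2$. It is zero if no digit is hidden.

*A revealed digit.* With $\nu'=\nu-\varepsilon_iq_i$, the posterior log-odds of digit $i$ are
$$2\xi q_i+2t(-1)^i/q_i+\ln\langle w(\nu'+q_i)\rangle_t-\ln\langle w(\nu'-q_i)\rangle_t.$$
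Applying (21) to the digits after $i$ bounds the $t$-derivative by $C/q_i$. The divergence between two Bernoulli laws is at most one eighth of the squared difference of their log-odds. Here it is at most $C\eta^216^i$.

For a cell queried $k$ times in total, the sum of $16^i$ over its revealed digits is at most $2k$. By the chain rule, the divergence between the laws of the whole history is at most $Cn\eta^2=Cc_1^2$. The constant is absolute. By Pinsker's inequality, we can fix $c_1$ so that the total variation distance is at most $1/4$.

**Step 4: Proof of the claim.** By (19), the concentration of $a$, and Step 1, there are a point $\theta^\circ$ and an absolute constant $c>0$ such that, with probability tending to one,
$$\theta^*\le\theta^\circ-2c\ln n/\sqrt n\ \text{ under }P_0,\qquad\theta^*\ge\theta^\circ+2c\ln n/\sqrt n\ \text{ under }P_\eta.$$
Step 3 gives $P_0(\hat\theta_n>\theta^\circ)+P_\eta(\hat\theta_n\le\theta^\circ)\ge3/4$. Under one of the priors, the error is therefore at least $2c\ln n/\sqrt n$ with probability at least $3/8-o(1)$, uniformly over procedures. Some $H$ in the support of that prior satisfies the claim.

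**Step 5: A single hard objective.** Apply the claim repeatedly. This gives terraced functions $H_1,H_2,\dots$ and budgets with $n_{i+1}\ge n_i^7$, such that $H_i$ satisfies the claim at budget $n_i$ with base $H_{i-1}$. The functions converge uniformly to some $H\in\mathcal H$, and $\sup|H-H_i|\le n_i^{-2}$ for large $i$.

Coupling the Bernoulli outputs shows that the laws of $\hat\theta_{n_i}$ under $H$ and $H_i$ differ by at most $1/n_i$ in total variation. Also, $|\theta^*(H)-\theta^*(H_i)|\le Cn_i^{-2}$. Hence $H$ satisfies (3) at $n=n_i$ for all large $i$, which proves (iii). □
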